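# THE BEST LOCAL RATE OF THE MODIFIED MULTIVARIATE METHOD OF MOVING ASYMPTOTES

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how much can be gained by moving the asymptotes in the explicit method of Guessab and Driouch. We work near a minimizer with positive definite, irreducible Hessian, and optimize over all prescribed sequences of asymptote parameters. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the Hessian scaled to unit diagonal. Either some finite sequence annihilates the linearized error, or the best factor per step is exactly the geometric mean of $\lambda_1-1,\dots,\lambda_\ell-1$ for an integer $\ell\le n/2$. We characterize $\ell$, and show that $\ell=1$ if and only if the signed graph of the Hessian is balanced. For classes of sparse and of random Hessians, we prove that the first case occurs within $n^4$ steps.

*2020 Mathematics Subject Classification.* 65K05, 65F10, 15A75, 05C22.

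*Keywords and Phrases:* Method of Moving Asymptotes, Lower Spectral Radius, Finite Termination, Signed Graph.

## 1. MOTIVATION AND THEORETICAL BACKGROUND

Let $f$ be twice continuously differentiable on an open subset of $\mathbb R^n$, and suppose that we seek a local minimizer $x_*$. Svanberg's method of moving asymptotes [**12**] replaces $f$ at each step by a separable rational model. Bachar, Estebenet and Guessab [**1**] gave a version with explicit steps, and Guessab and Driouch [**5**] extended it by means of a weight function $w$. In these versions the asymptotes are placed by free parameters $\alpha_i^{(k)}>1$, one for each coordinate and each step.

The convergence theorem of [**5**] has hypotheses that involve the iterates themselves. It does not say for which functions good parameters exist. We therefore ask: *what is the best rate that any sequence of these parameters can give?*

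The question has a particular form for this model because, as Section 2 shows, every admissible step overshoots the diagonal Newton step in every coordinate. The known tools do not answer it:

- Richardson's method [**14**] and scheduled relaxation [**13**] damp the large eigenvalues by short steps, which are not available here.
- The best rate is the lower spectral radius of a set of matrices. In general this quantity cannot be computed [**11**], and the existence of a zero product is undecidable [**10**].
- For nonnegative matrices with independently chosen rows, a single matrix is optimal; see [**7**] and the work of Blondel, Nesterov and Protasov discussed there. This essentially covers our balanced case, but does not allow general signs.
- For a compact set of invertible matrices, Bochi and Morris [**2**, Theorem 3] express the *lower limit under perturbation* of the lower spectral radius through the lower spectral radius of an exterior power. Our set cannot be perturbed, is unbounded, and contains singular matrices.

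We have three aims. The first is an exact formula for the best rate, with no sign condition on the Hessian (Theorem 2). The second is a polynomial bound for finite termination, under a condition on the minors of the Hessian (Theorem 7). The third is to decide which case occurs for several classes of functions.

The closest earlier work is [**2**]. From it we take the idea of inserting a short product between two long ones to close a spectral gap. Sign conditions in exterior powers also appear in the study of matrix semigroups [**4**] and of generalized total positivity [**8**]. What we add is that the relevant determinants are affine in each parameter. Such a determinant either has an exact zero or is monotone in absolute value, and these two possibilities give matching upper and lower bounds.

Section 2 reduces the question to matrix products. Section 3 proves the main results, and Section 4 applies them to sparse and random Hessians. Examples are given in Section 5, and Section 6 concludes.

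## 2. THE METHOD AS AN OVER-RELAXED ITERATION

Write $f_{,i}$ and $f_{,ii}$ for partial derivatives, and put $\gamma_i=|f_{,ii}+wf_{,i}|$. Algorithm 1 of [**5**], with general parameters, updates all coordinates simultaneously by

$$
d_i^{(k)}=x_i^{(k)}+2\alpha_i^{(k)}\frac{f_{,i}(x^{(k)})}{\gamma_i(x^{(k)})},\qquad
x_i^{(k+1)}=d_i^{(k)}+\big(x_i^{(k)}-d_i^{(k)}\big)\sqrt{\frac{\alpha_i^{(k)}}{\alpha_i^{(k)}-1}}. \tag{1}
$$

A *schedule* is a choice of all the $\alpha_i^{(k)}>1$. It may depend on $f$, but not on $x^{(0)}$. Eliminating $d_i^{(k)}$ gives

$$
x_i^{(k+1)}=x_i^{(k)}-\theta(\alpha_i^{(k)})\frac{f_{,i}(x^{(k)})}{\gamma_i(x^{(k)})},\qquad
\theta(\alpha)=2\alpha\Big(\sqrt{\tfrac{\alpha}{\alpha-1}}-1\Big). \tag{2}
$$

With $u=\sqrt{\alpha/(\alpha-1)}$ we have $\theta=2u^2/(u+1)$. Hence $\theta$ is a bijection of $(1,\infty)$ onto itself, and choosing the asymptotes amounts to choosing relaxation factors greater than one.

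The following assumptions are in force throughout.

**Assumption 1.** The weight $w$ is continuous, $\nabla f(x_*)=0$, and $H=\nabla^2f(x_*)$ is positive definite.

**Assumption 2.** We have $n\ge2$, and $H$ is irreducible. That is, the graph of $H$, whose edges are its nonzero off-diagonal entries, is connected.

Without Assumption 2, the linearized iteration splits into independent blocks.

Let $D$ be the diagonal of $H$, and let $A=D^{-1/2}HD^{-1/2}$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Since $A\ne I$ has trace $n$, we have $\lambda_1>1>\lambda_n>0$. The letters $T,T_k$ always denote diagonal matrices with positive diagonal. Put

$$
M(T)=A-I+TA,\qquad \mathcal S_m=\{M(T_m)\cdots M(T_1)\},\qquad \mathcal S=\bigcup_{m\ge1}\mathcal S_m .
$$

With $\|\cdot\|$ the Euclidean norm and $r$ the spectral radius, define

$$
\rho(A)=\inf_{m\ge1,\ W\in\mathcal S_m}\|W\|^{1/m}=\inf_{m\ge1,\ W\in\mathcal S_m}r(W)^{1/m}.
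$$

The two infima agree by Gelfand's formula. This number is the best local factor of the method in the following sense.

**Theorem 1.** *For $\xi>0$, consider the estimate*

$$
\|x^{(k)}-x_*\|\le c\,\xi^k\|x^{(0)}-x_*\|\quad\text{for all }k\text{ and all }x^{(0)}\text{ near }x_*, \tag{3}
$$

*where $c$ is a constant.*

1. *If some schedule satisfies (3), then $\xi\ge\rho(A)$.*
2. *If $\rho(A)<\xi<1$, then some periodic schedule satisfies (3).*
3. *If $0\in\mathcal S_m$, there is a schedule of period $m$ with the following properties. When $\nabla^2f$ is Lipschitz near $x_*$, the sequence $(x^{(km)})_k$ converges locally quadratically. When $f$ is quadratic on $\mathbb R^n$ and $w=0$, we have $x^{(m)}=x_*$ for every $x^{(0)}$.*

*Proof.* Each $\gamma_i$ is continuous, and $\gamma_i(x_*)=h_{ii}>0$. Let $I+T$ be the diagonal matrix of relaxation factors in one step of (2). That step fixes $x_*$ and is differentiable there, with derivative

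$$
I-(I+T)D^{-1}H=-D^{-1/2}M(T)D^{1/2}.
$$

So the derivative of $x^{(0)}\mapsto x^{(k)}$ at $x_*$ is $\pm D^{-1/2}W_kD^{1/2}$ with $W_k\in\mathcal S_k$. Estimate (3) gives $\rho(A)^k\le\|W_k\|\le c'\xi^k$, which proves the first assertion.

For the second, repeat the parameters of some $W\in\mathcal S_m$ with $r(W)<\xi^m$. In a suitable norm, and near $x_*$, one period multiplies the error by at most $\xi^m$. The steps within a period multiply it by bounded factors.

For the third, take $W=0$. If the Hessian is Lipschitz, then $\gamma_i(x)=h_{ii}+O(\|x-x_*\|)$, so each step differs from its linearization by $O(\|x-x_*\|^2)$. If $f$ is quadratic and $w=0$, each step equals its linearization. □

The matrix $(I+T)A$ is similar to $A+A^{1/2}TA^{1/2}$, so that

$$
r(M(T))>\lambda_1-1. \tag{4}
$$

In particular, every constant schedule is linearly unstable when $\lambda_1\ge2$.

## 3. CONVERGENCE ANALYSIS

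We write $\wedge^jZ$ for the matrix of $j\times j$ minors of $Z$, indexed by sets of $j$ indices. The Cauchy–Binet formula gives $\wedge^j(ZZ')=(\wedge^jZ)(\wedge^jZ')$. For square $Z$, the eigenvalues of $\wedge^jZ$ are the products of $j$ eigenvalues of $Z$ with distinct indices.

A symmetric matrix $C$ with positive diagonal is *balanced* if there are signs $\sigma_a=\pm1$ with $\sigma_a\sigma_bc_{ab}\ge0$ for all $a,b$. Equivalently, the product of the entries along every cycle of its graph is positive [**6**].

Let $p$ be the number of eigenvalues $\lambda_i\ge1$. We shall use the matrix

$$
\Pi=\prod_{i>p}(\lambda_i^{-1}A-I)\in\mathcal S_{n-p}. \tag{5}
$$

It has rank $p$, and its kernel is spanned by the eigenvectors with $\lambda_i<1$.

### 3.1 The best factor

Call an order $j\in\{1,\dots,n\}$ *rigid* if there are $X,Y\in\mathbb R^{n\times j}$ such that

$$
\det(Y^\top WX)\ne0\quad\text{for all }W\in\mathcal S.
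$$

Our main result is the following.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

1. *If no order is rigid, then $0\in\mathcal S$.*
2. *Otherwise, let $\ell$ be the least rigid order. Then $\ell\le n/2$, $\lambda_\ell+\lambda_n\ge2$, the matrix $\wedge^\ell A$ is balanced, and*
$$
\rho(A)=\Big(\prod_{i=1}^{\ell}(\lambda_i-1)\Big)^{1/\ell}>0. \tag{6}
$$
3. *The order $1$ is rigid if and only if $A$ is balanced. In that case $\rho(A)=\lambda_1-1$.*

The proof rests on four lemmas. The first concerns the limits of very long steps. Put

$$
\mathcal G_k=\{T_kA\cdots T_1A\},\qquad L=n^2-n+1 .
$$

**Lemma 3.** *For $k\ge L$, no nonzero polynomial in the matrix entries vanishes on $\mathcal G_k$. Moreover, the graph of $\wedge^jA$ is connected for every $j$.*

*Proof.* We use a standard dimension argument (compare [**3**, §2.2]). Let $Z_k$ be the Zariski closure of $\mathcal G_k$ in $GL_n(\mathbb C)$. The positive diagonal matrices are Zariski dense in the complex diagonal torus. Hence $Z_k$ is irreducible and invariant under left multiplication by that torus. Also $\dim Z_1=n$ and $AZ_k\subset Z_{k+1}$.

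Suppose that $\dim Z_{k+1}=\dim Z_k$. Then $AZ_k=Z_{k+1}$, so the closed group $\{g:gZ_k=Z_k\}$ contains every $T$ and every $A^{-1}TA$. Its Lie algebra $\mathfrak g$ contains the matrix units $E_{ii}$ and the matrices $A^{-1}E_{ii}A$.

Since $\mathfrak g$ is stable under commutators with diagonal matrices, it contains $E_{il}$ whenever one of its elements has a nonzero $(i,l)$ entry. That entry of $A^{-1}E_{ii}A$ is $(A^{-1})_{ii}a_{il}$. So $\mathfrak g$ contains $E_{il}$ for every edge $il$, in both directions. By connectedness $\mathfrak g=\mathfrak{gl}_n$, and therefore $Z_k=GL_n(\mathbb C)$.

Thus $\dim Z_k$ increases strictly until it equals $n^2$, which proves the first assertion. If the graph of $\wedge^jA$ were disconnected, then, since $\wedge^jT$ is diagonal, some minor would vanish on all of $\mathcal G_L$. □

**Lemma 4.** *Let a real polynomial have degree at most one in each variable, and no zero in the open positive orthant. Then its nonzero coefficients all have the same sign. In particular, its absolute value is nondecreasing in each variable on the closed orthant.*

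*Proof.* The polynomial has constant sign on the open orthant. Given one of its monomials, set the variables occurring in it equal to $s$, and the others equal to $1/s$. As $s\to\infty$, this monomial dominates all the others. □

**Lemma 5.** *Let $j$ be rigid. Then $\wedge^jA$ is balanced, $\lambda_j+\lambda_n\ge2$, $j\le n/2$, and*

$$
r(\wedge^jW)\ge\prod_{i=1}^j(\lambda_i-1)^m\quad\text{for all }W\in\mathcal S_m. \tag{7}
$$

*Proof.* Take $X,Y$ as in the definition, and put $u=\wedge^jX$, $v=\wedge^jY$ and $C=\wedge^jA$. Let $t_{k,i}$ be the diagonal entries of $T_k$. The variable $t_{k,i}$ occurs only in row $i$ of $M(T_k)$. Hence, for each $m$, Lemma 4 applies to

$$
\det(Y^\top WX)=v^\top(\wedge^jW)u,\qquad W=M(T_m)\cdots M(T_1).
$$

The part of degree $j$ of $\wedge^jM(T)$ is $(\wedge^jT)C$. So, for $j$-sets $J_1,\dots,J_m$, the coefficient of $\prod_k\prod_{i\in J_k}t_{k,i}$ in $\wedge^jW$ is

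$$
c_{J_mJ_{m-1}}\cdots c_{J_2J_1}\;e_{J_m}e_{J_1}^\top C, \tag{8}
$$

where the $e_J$ are the coordinate vectors.

Choose $J,K$ with $(Cu)_J\ne0$ and $v_K\ne0$. The graph of $C$ is connected by Lemma 3. If $C$ were unbalanced, there would be walks from $J$ to $K$ with products of both signs. Since the diagonal of $C$ is positive, we could give them equal length by repeating a vertex. By (8), this contradicts Lemma 4. So $C$ is balanced.

The span of the vectors $(\wedge^jQ)u$, $Q\in\mathcal S$, contains all their coefficients as polynomials in the $t_{k,i}$. By (8) and connectedness, it contains every coordinate vector. In the same way, the span of the rows $v^\top(\wedge^jP)$, $P\in\mathcal S$, contains every row of the invertible matrix $C$. Consequently, for suitable finite families $P_a,Q_b\in\mathcal S$, the expression

$$
N(Z)=\max_{a,b}\big|v^\top(\wedge^jP_a)\,Z\,(\wedge^jQ_b)u\big|
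$$

is a norm. By Lemma 4, $N(\wedge^jW)$ is nondecreasing in every parameter of $W$. Equivalence of norms and the symmetry of $A$ now give a constant $c>0$ such that, for all $m$ and all $\theta\ge1$,

$$
\|\wedge^jW\|\ge c\,\|\wedge^j(\theta A-I)\|^m\quad\text{whenever }T_1,\dots,T_m\ge(\theta-1)I. \tag{9}
$$

Rigidity applied to $\Pi$ gives $j\le p$. Fix $1<\theta<1/\lambda_{p+1}$. The matrix $\Pi(\theta A-I)^k$ satisfies the condition in (9), and the norm of its $j$-th exterior power is $O\big(\prod_{i\le j}(\theta\lambda_i-1)^k\big)$. Letting $k\to\infty$, we obtain

$$
\prod_{i\le j}(\theta\lambda_i-1)\ge\|\wedge^j(\theta A-I)\|\ge(1-\theta\lambda_n)\prod_{i<j}(\theta\lambda_i-1).
$$

Cancel the common positive factors and let $\theta\to1$. This gives $\lambda_j-1\ge1-\lambda_n>0$. It follows that

$$
0=\sum_i(\lambda_i-1)\ge j(1-\lambda_n)-(n-j)(1-\lambda_n),
$$

so $j\le n/2$. Finally, (7) follows from Gelfand's formula on applying (9) with $\theta=1$ to the powers of $W$. □

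The next lemma shows that a spectral gap at an order that is not rigid can be used to reduce the growth.

**Lemma 6.** *Let $W\in\mathcal S$ have eigenvalues $z_1,\dots,z_n$, in order of decreasing modulus. Suppose that $j<n$ is not rigid and that $|z_j|>|z_{j+1}|>0$. Then there is $Q\in\mathcal S$ with*

$$
\limsup_{k\to\infty}\|\wedge^j(W^kQW^k)\|^{1/(2k)}\le|z_1\cdots z_j|\,\Big|\frac{z_{j+1}}{z_j}\Big|^{1/2}.
$$

*Proof.* The spectral projector of $W$ for $z_1,\dots,z_j$ is real. Write it as $XY^\top$ with $X,Y\in\mathbb R^{n\times j}$, and put $u=\wedge^jX$ and $v=\wedge^jY$. Then $uv^\top$ is the spectral projector of $\wedge^jW$ for its simple dominant eigenvalue $z=z_1\cdots z_j$. Hence

$$
\wedge^jW^k=z^kuv^\top+R^k,\qquad r(R)\le|z|\,|z_{j+1}/z_j|.
$$

Since $j$ is not rigid, some $Q\in\mathcal S$ satisfies $v^\top(\wedge^jQ)u=0$. In the expansion of $\wedge^j(W^kQW^k)$, the term containing $z^{2k}$ therefore vanishes. Each remaining term has a factor $R^k$, and Gelfand's formula gives the bound. □

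**Proof of Theorem 2.** Suppose that no order is rigid, and take $W\in\mathcal S$ of least rank $j$. If $j\ge1$, write $W=XY^\top$ with $X,Y\in\mathbb R^{n\times j}$. There is $Q\in\mathcal S$ for which $Y^\top QX$ is singular. Then $WQW$ has rank less than $j$, a contradiction. So $W=0$.

Now let $\ell$ be the least rigid order, and denote the geometric mean in (6) by $\mu$. Lemma 5 gives the stated properties of $\ell$. It also gives $\rho(A)\ge\mu>0$, since $r(W)^\ell\ge r(\wedge^\ell W)$.

For the reverse inequality, regard each element of $\mathcal S$ as a product of a specified length $m$, and put

$$
a_j(W)=\frac1m\log r(\wedge^jW),\qquad s(W)=a_1(W)+\dots+a_\ell(W).
$$

By (7), we have $a_j\ge(j/\ell)a_\ell\ge j\log\mu$ for $j\le\ell$. So $s$ is bounded below.

Fix $\varepsilon>0$, and let $\mathcal F$ be the set of products with $a_\ell<\ell\log\mu+\varepsilon$. Since $\lambda_\ell-1\ge1-\lambda_n$, we have $r(\wedge^\ell(A-I))=\mu^\ell$. Hence $M(T)\in\mathcal F$ for small $T$. Choose $W\in\mathcal F$, of length $m$ and with eigenvalues ordered as in Lemma 6, such that $s(W)<\inf_{\mathcal F}s+\varepsilon$. We claim that

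$$
g_j:=\frac1m\log\Big|\frac{z_j}{z_{j+1}}\Big|<2\varepsilon\qquad(1\le j<\ell).
$$

Suppose that $g_j>0$. Take $Q$ from Lemma 6, and put $W_k=W^kQW^k$. Submultiplicativity and Gelfand's formula give $\limsup_k a_i(W_k)\le a_i(W)$ for every $i\le\ell$. In particular, $W_k\in\mathcal F$ for large $k$. For $i=j$, Lemma 6 improves this bound by $g_j/2$. Hence $\inf_{\mathcal F}s\le s(W)-g_j/2$, which proves the claim.

It follows that

$$
\log\rho(A)\le\frac1m\log|z_1|\le\frac{a_\ell(W)}{\ell}+2(\ell-1)\varepsilon\le\log\mu+2\ell\varepsilon .
$$

Letting $\varepsilon\to0$ proves (6).

Finally, suppose that $A$ is balanced. After changing the signs of some coordinates, $A$ is nonnegative. Every $W\in\mathcal S$ is then nonnegative with positive diagonal, so $X=Y=(1,\dots,1)^\top$ shows that the order $1$ is rigid. The converse is part of Lemma 5. □

### 3.2 Length of a terminating schedule

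The proof above may double the length of the product each time it lowers the rank. A condition on the minors of $A$ gives a polynomial bound.

**Theorem 7.** *Let Assumptions 1 and 2 hold. If $\wedge^jA$ is unbalanced for $j=1,\dots,p$, then $0\in\mathcal S_m$ for some $m\le n^4$.*

We need one more lemma. Let $P_U$ denote the coordinate projection onto $\mathbb R^U\subset\mathbb R^n$.

**Lemma 8.** *Let $j<n$, let $\wedge^jA$ be unbalanced, and let $E\subset\mathbb R^n$ be a subspace of dimension $j$. Then the closure of $\{Gx:G\in\mathcal G_{L+1},\,x\in E\}$ contains a subspace of dimension $j+1$.*

*Proof.* Let the columns of $X$ be a basis of $E$, and put $C=\wedge^jA$. By Lemma 3, the vector $\wedge^j(GX)$ has no zero coordinate for a dense set of $G\in\mathcal G_{L+1}$.

Suppose that all these vectors had the same sign vector $\sigma$, up to a global sign. Given a $j$-set $J$, choose $G\in\mathcal G_L$ such that coordinate $J$ of $\wedge^j(GX)$ is nonzero. The matrix $AP_JG$ lies in the closure of $\mathcal G_{L+1}$, and $\wedge^j(AP_JGX)$ is a nonzero multiple of $Ce_J$. So $Ce_J$ lies in one of the two closed orthants with signs $\pm\sigma$. Since $c_{JJ}>0$, we get $\sigma_K\sigma_Jc_{KJ}\ge0$ for all $K$ and $J$. This contradicts the hypothesis.

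Hence there are $G,G'\in\mathcal G_{L+1}$ whose sign vectors $\sigma,\sigma'$ have no zeros and are neither equal nor opposite. Any two $j$-sets are linked by exchanges of single elements. So $\sigma_J\sigma'_J$ takes both values on the $j$-subsets of some set $U$ of size $j+1$.

The spaces $P_UGE$ and $P_UG'E$ are hyperplanes of $\mathbb R^U$. Their normals consist of the corresponding minors with alternating signs, and so lie in open orthants that are neither equal nor opposite. A hyperplane whose normal $\nu$ has no zero coordinate meets every open orthant except those containing $\pm\nu$. Thus every open orthant of $\mathbb R^U$ meets one of our two hyperplanes.

Every vector of $\mathbb R^U$ with no zero coordinate in $U$ is therefore of the form $TP_UGx$ or $TP_UG'x$ with $x\in E$. The matrices $TP_UG$ and $TP_UG'$ lie in the closure of $\mathcal G_{L+1}$. So $\mathbb R^U$ is the required subspace. □

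**Proof of Theorem 7.** Let $\mathcal N_m$ be the interior of $\bigcup_{W\in\mathcal S_m}\ker W$. It is invariant under multiplication by nonzero scalars. We first note that

$$
G\in\mathcal G_k,\quad Gx\in\mathcal N_m\quad\Longrightarrow\quad x\in\mathcal N_{m+k}. \tag{10}
$$

Indeed, $s^{-k}M(sT_k)\cdots M(sT_1)\to T_kA\cdots T_1A$ as $s\to\infty$. So some element of $\mathcal S_k$ maps $x$, and hence a neighbourhood of $x$, into $\mathcal N_m$.

Let $F=\ker\Pi$. The matrix $A-I$ is positive semidefinite on its invariant subspace $F^\perp$, and has zero diagonal. If $e_i\in F^\perp$, it follows that $(A-I)e_i=0$, contrary to Assumption 2. So $F$ contains a vector with no zero coordinate.

Let $z$ be any such vector, and let $Ax$ lie in the same open orthant as $z$. For large $s$, so does $sz-(A-I)x$, which therefore equals $TAx$ for some $T$. Then $M(T)x=sz$ and $\Pi M(T)x=0$. This shows that

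$$
A^{-1}z\in\mathcal N_{n-p+1}. \tag{11}
$$

Next, let $X\in\mathbb R^{n\times(p+1)}$ have full column rank, and let the columns of $V$ be a basis of $F^\perp$. Let $c(G)$ be the vector of maximal minors of $V^\top AGX$, with alternating signs, so that $V^\top AGXc(G)=0$. Then $z(G)=AGXc(G)$ belongs to $F$ and is polynomial in $G$. When $AGX=[V,z]$, it is a nonzero multiple of $z$.

By Lemma 3, there is therefore $G\in\mathcal G_L$ for which $z(G)$ has no zero coordinate. By (10) and (11), $Xc(G)\in\mathcal N_{n-p+1+L}$. So this set meets every subspace of dimension $p+1$.

Suppose that the open set $\mathcal N_m$ meets every subspace of dimension $j+1$, where $1\le j\le p$. By Lemma 8 and (10), $\mathcal N_{m+L+1}$ meets every subspace of dimension $j$. Descending to $j=1$, we find that $\mathcal N_{m_1}$ meets every line through the origin, where

$$
m_1=n+1+(p+1)L\le n^3-n^2+2n+1\le n^3.
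$$

Here $n\ge3$, because $A$ is unbalanced.

Being open and invariant under nonzero scalars, $\mathcal N_{m_1}$ contains every nonzero vector. So the rank of any nonzero matrix can be lowered by multiplying it on the left by an element of $\mathcal S_{m_1}$. Starting from $I$, at most $n$ such multiplications give zero. □

## 4. CLASSES OF NON-SEPARABLE FUNCTIONS

We now decide which case of Theorem 2 occurs for several classes of Hessians. Let $A/K$ denote the Schur complement of the principal submatrix $A_{KK}$, with $A/\emptyset=A$. If $|K|=j-1$, then

$$
(A/K)_{ab}=\epsilon_a\epsilon_b\,\frac{(\wedge^jA)_{K\cup\{a\},K\cup\{b\}}}{\det A_{KK}},
$$

where the signs $\epsilon_a$ come from ordering the indices. Therefore

$$
A/K\text{ unbalanced}\quad\Longrightarrow\quad\wedge^jA\text{ unbalanced}. \tag{12}
$$

In the first classes, the signs of the Hessian alone decide the case.

**Theorem 9.** *Let Assumptions 1 and 2 hold, together with one of the following conditions.*

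- *(a) $\lambda_2+\lambda_n<2$. This holds if $n\le3$, or if $h_{ab}\le0$ for all $a\ne b$.*
- *(b) The graph of $H$ has maximum degree $\Delta\le n/8$, and some vertex has three pairwise non-adjacent neighbours.*

*Then $\rho(A)=\lambda_1-1$ if $H$ is balanced, and $0\in\mathcal S$ if $H$ is unbalanced. In the unbalanced case of (b), at most $n^4$ steps are needed when $n\ge8\Delta^3$.*

*Proof.* By Theorem 2, it suffices for the first assertion to exclude $\ell\ge2$. Condition (a) does so directly. For $n=2$ it follows from $\lambda_n<1$, and for $n=3$ from $\lambda_2+\lambda_3=3-\lambda_1$. If $I-A$ is nonnegative, its Perron root is $1-\lambda_n$. The negative of this root has multiplicity at most one, so $\lambda_2-1<1-\lambda_n$.

In case (b), let the vertex $o$ have pairwise non-adjacent neighbours $a,b,c$. These four vertices and their neighbours number at most $4\Delta-2$. For $2\le j\le n-4\Delta+4$, let $K$ consist of $o$ and of $j-2$ vertices outside that set. Then $(A/K)_{ab}=-A_{ao}A_{ob}$, and likewise for the other two pairs. The product of these three entries is negative. By (12), $\wedge^jA$ is unbalanced. This range includes every $j$ with $2\le j\le n/2$.

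Now let $n\ge8\Delta^3$. Choose edges one at a time, each time discarding the at most $2\Delta^2$ edges that meet an endpoint or a neighbour of an endpoint. There are at least $n-1$ edges, so we obtain an induced matching with $q\ge(n-1)/(2\Delta^2)\ge4\Delta-1$ edges. The corresponding principal submatrix of $A$ has $q$ eigenvalues below one. By interlacing, $p\le n-4\Delta+1$, and Theorem 7 applies. □

For random least squares problems, termination is the typical case, even where every constant schedule is unstable.

**Theorem 10.** *Let $H=Z^\top Z$, where $Z$ is an $N\times n$ matrix of independent standard normal entries and $N\ge n$. Then*

$$
\mathbb P(0\in\mathcal S)\ge1-12\,(3/4)^{\lfloor n/6\rfloor}.
$$

*If $n\to\infty$ and $n/N\to y\in(0,1]$, then with probability tending to one, $0\in\mathcal S_m$ for some $m\le n^4$. If also $y>(\sqrt2-1)^2$, then with probability tending to one, $r(M(T))>1$ for every $T$.*

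*Proof.* Almost surely $H$ is positive definite and irreducible. Let $K=\{1,\dots,j-1\}$ and $s=n-j+1$. Conditionally on the first $j-1$ columns of $Z$, the matrix $H/K$ is the Gram matrix of $s$ independent standard normal vectors in dimension $N-j+1\ge s$. It has the same signs as $A/K$.

Take three of these vectors, and let $\phi\in[0,\pi/2]$ be the angle between the lines spanned by the first two. Given those two vectors, the product of the three inner products is negative with probability $\phi/\pi$. The density of $\phi$ is proportional to $\sin^{N-j-1}\phi$, which is nondecreasing. So the mean of $\phi/\pi$ is at least $1/4$.

Disjoint triples are independent. By (12), $\wedge^jA$ is therefore balanced with probability at most $(3/4)^{\lfloor s/3\rfloor}$. Summing over $s$, we get for every $s_0\ge0$

$$
\mathbb P\big(\wedge^jA\text{ is balanced for some }1\le j\le n-s_0\big)\le12\,(3/4)^{\lfloor s_0/3\rfloor}. \tag{13}
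$$

Taking $s_0=n/2$ and using Theorem 2 proves the first assertion.

If $n/N\to y$, then $\max_i|h_{ii}/N-1|\to0$ in probability. So the empirical spectral distribution of $A$ has the same limit in probability as that of $H/N$. By the Marchenko–Pastur theorem [**9**], this limit has positive density on $\big((1-\sqrt y)^2,(1+\sqrt y)^2\big)$.

Hence, for some $c>0$, we have $p\le(1-c)n$ with probability tending to one. The second assertion follows from (13) with $s_0=cn$ and Theorem 7. If $(1+\sqrt y)^2>2$, then $\lambda_1>2$ with probability tending to one, and (4) gives the last assertion. □

These results might suggest that an unbalanced Hessian always permits termination. This is false: the higher geometric means in (6) occur on open sets.

**Theorem 11.** *Let $1\le\ell<n/2$. Among the positive definite matrices with unit diagonal, there is a nonempty open set of irreducible matrices for which the least rigid order is $\ell$ and $\rho(A)>1$.*

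*Proof.* Let $\Phi$ be the $n\times\ell$ matrix with entries $\Phi_{ab}=\exp(\pi\mathrm i\,a(2b-\ell-1)/n)$, and put $A_0=\Phi\Phi^*/\ell$. This matrix is real, with unit diagonal and nonzero superdiagonal. Since $\Phi^*\Phi=nI$, we have $A_0=\kappa P$, where $\kappa=n/\ell>2$ and $P$ is an orthogonal projector of rank $\ell$.

By Vandermonde's formula, any $\ell$ rows of $\Phi$ are independent. So a nonzero vector in the range of $P$ has at most $\ell-1$ zero coordinates, and a nonzero vector in its kernel has at least $\ell+1$ nonzero coordinates.

Put $\mathcal K_\delta=\{g:\|(I-P)g\|\le\delta\|Pg\|\}$. There are $\delta_0,\chi>0$ such that

$$
\|\Theta g\|\le\chi\|P\Theta g\|\quad\text{for all }g\in\mathcal K_{\delta_0}\text{ and all positive diagonal }\Theta.
$$

Otherwise, normalizing and passing to a limit would give unit vectors $g\in\operatorname{range}P$ and $y\in\ker P$ with $g_iy_i\ge0$ for all $i$. Being orthogonal, they would have disjoint supports, which we have just excluded.

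Fix $0<\delta\le\delta_0$ with $2\delta\chi<\kappa-2$. Let $0\ne g\in\mathcal K_\delta$, and put $y=(I+T)g$ and $\beta=\|Py\|>0$. Then

$$
\|Pg\|^2\le\langle g,y\rangle\le(1+\delta\chi)\beta\|Pg\|.
$$

If $\|A-A_0\|\le\varepsilon$, the vector $g'=M(T)^\top g=Ay-g$ therefore satisfies

$$
\|Pg'\|\ge(\kappa-1-\delta\chi-\varepsilon\chi)\beta,\qquad
\|(I-P)g'\|\le\big(\varepsilon\chi+\delta(1+\delta\chi)\big)\beta.
$$

For $\varepsilon$ small, independently of $g$ and $T$, this gives $0\ne g'\in\mathcal K_\delta$. If the columns of $V$ are a basis of the range of $P$, then $V^\top W^\top V$ is invertible for all $W\in\mathcal S$. So $\ell$ is rigid for every $A$ near $A_0$.

Now take $A=(1-\eta)A_0+\eta I$ with small $\eta>0$. It is positive definite and irreducible, with $\lambda_1=\dots=\lambda_\ell>2$. For $j<\ell$, the largest eigenvalue of $\wedge^jA$ is multiple, while its graph is connected by Lemma 3. By the Perron–Frobenius theorem, $\wedge^jA$ is unbalanced.

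A negative cycle persists under small perturbations, so by Lemma 5 no $j<\ell$ is rigid near this $A$. Formula (6) gives $\rho>1$ there. □

## 5. EXAMPLES

The entries of Table 1 follow from Theorems 2 and 9. The difference operators are taken on an $s\times s$ grid, $s\ge2$, with Dirichlet conditions.

| Hessian | Balanced | Best factor |
|---|---|---|
| Five-point Laplacian | yes | $\cos\frac{\pi}{s+1}$ |
| Compact nine-point Laplacian | no | $0$, with termination |
| $3\times3$, unit diagonal, other entries $a\in(0,1)$ | yes | $2a$ |
| The same, with $a\in(-\frac12,0)$ | no | $0$, with termination |
| Wood's function at its minimizer (the graph is a path) | yes | $\lambda_1-1\approx0.9978$ |

Table 1: The best local factor of (1) over all schedules.

For $a\ge1/2$, the third line gives a strongly convex quadratic on which no schedule and no continuous weight yield (3) with $\xi<1$.

A single sign can separate the two extreme behaviours. Consider the positive definite matrices

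$$
A_\pm=\begin{pmatrix}1&0.6&0.6&0.1\\0.6&1&0.6&\pm0.1\\0.6&0.6&1&0\\0.1&\pm0.1&0&1\end{pmatrix}.
$$

Both have $\lambda_1\ge2.2$, so every constant schedule is unstable. The matrix $A_+$ is balanced, and hence $\rho(A_+)\ge1.2$. The matrix $A_-$ is unbalanced, with eigenvalues $2.2$, $0.4$ and $0.7\pm\sqrt{0.11}$. Thus $\lambda_2+\lambda_4=1.4$. By Theorems 9 and 1, with $w=0$, one finite schedule takes every starting point exactly to the minimizer of $\frac12x^\top A_-x$.

## 6. CONCLUSION

Near a minimizer with positive definite, irreducible Hessian, prescribed motion of the asymptotes either annihilates the linearized error in finitely many steps, or has as its best factor one of at most $\lfloor n/2\rfloor$ explicit geometric means. For a balanced Hessian it gains nothing over constant parameters, which already approach the factor $\lambda_1-1$. For the unbalanced Hessians of Theorem 9, and with high probability for those of Theorem 10, it gives termination of the linearized iteration.

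These results describe the limits of the method and do not provide a practical tuning rule. The schedules depend on the Hessian and may contain very long steps. We have also not obtained a finite test that determines the least rigid order for every matrix.
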